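# Common fixed points for left reversible semigroups of asymptotically strictly pseudocontractive mappings in the intermediate sense, and rigidity of groups of pseudocontractions, on finite-dimensional convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for families of asymptotically strictly pseudocontractive mappings in the intermediate sense take a common fixed point for granted. We prove an existence theorem that does not require the mappings to commute. Let $C$ be a finite-dimensional closed convex set. Let $\mathcal S$ be a left reversible semigroup of continuous self-mappings of $C$, each asymptotically $\kappa_T$-strictly pseudocontractive in the intermediate sense for some $\kappa_T<1$. Then $\mathcal S$ has a common fixed point if $C$ is bounded, or if $\sup_T\kappa_T<1$ and some orbit is bounded.

The proof rests on two results about finite-dimensional closed convex sets. In a group of continuous pseudocontractions with a bounded orbit, the isometries form a subgroup of finite index; and every finite group of strict pseudocontractions has a common fixed point.

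For bounded $C$ in an arbitrary Hilbert space, the existence theorem remains true if one member of $\mathcal S$ has finite-dimensional range. On such sets we also obtain common fixed points for groups of differentiable strict pseudocontractions that are finite or generated by involutions.

**MSC:** 47H09; 47H10; 47H20; 57S17

**Keywords:** common fixed point; asymptotically strictly pseudocontractive in the intermediate sense; left reversible semigroup; involution; rigidity; mixed equilibrium

## 1 Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the metric projection and $F(T)$ for the fixed point set of a mapping $T$. The common fixed point set of a family $\mathcal S$ is $F(\mathcal S)$. When $C$ is finite-dimensional, $\operatorname{ri}C$ is its relative interior. A mapping $T:C\to C$ is called

(i) *pseudocontractive* if $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$ for all $x,y\in C$;

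(ii) *$\kappa$-strictly pseudocontractive* ($\kappa$-SPC, or a *strict pseudocontraction*) [2] if $\kappa\in[0,1)$ and
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C;$$

(iii) *asymptotically $\kappa$-SPC in the intermediate sense* [3] if $\kappa\in[0,1)$ and there are nonnegative null sequences $\{\gamma_n\}$, $\{\tau_n\}$ with
$$\|T^nx-T^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(I-T^n)x-(I-T^n)y\|^2+\tau_n \tag{1.1}$$
for all $x,y\in C$ and $n\in\mathbb N$;

(iv) an *involution* if $T^2=I$;

(v) *differentiable* if for each $x\in C$ there is a bounded linear operator $L$ on $H$ such that $T(x+t(y-x))=Tx+tL(y-x)+o(t)$ as $t\downarrow0$, for every $y\in C$.

A *semigroup* on $C$ is a nonempty family $\mathcal S$ of self-mappings closed under composition. Its *orbits* are the sets $\{Tx:T\in\mathcal S\}$. It is *left reversible* if for all $T,U\in\mathcal S$ there are $T',U'\in\mathcal S$ with $TT'=UU'$. By a *group* on $C$ we mean a group of bijections of $C$. Commutative semigroups, left amenable semigroups and all groups are left reversible.

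**Example 1.1** Let $\Lambda$ be a finite orthogonal group acting freely on the unit sphere of $\mathbb R^d$. One may take a rotation group of any finite order in $\mathbb R^2$, or the nonsolvable binary icosahedral group in $\mathbb R^4$. For some $\eta>0$ we have $\langle qv,v\rangle\le(1-2\eta)\|v\|^2$ for all $q\in\Lambda\setminus\{I\}$.

Let $C$ be the unit ball. Choose a Lipschitz mapping $\psi\neq0$ supported in a small ball inside $C$ whose images under $\Lambda$ are disjoint, and put $\Psi=I+\psi$. If the Lipschitz constant of $\psi$ is small, then $I-\Psi q\Psi^{-1}$ is Lipschitz and $\eta$-strongly monotone for $q\ne I$. Hence $\Psi\Lambda\Psi^{-1}$ is a group of strict pseudocontractions of $C$. Its only isometry is $I$, because for $q\ne I$ the mapping $\Psi q\Psi^{-1}$ agrees with $q$ on an open set but not everywhere.

**Example 1.2** For $c\in(0,1)$, let $g_c$ be the piecewise affine involution of $[0,1]$ whose graph has vertices $(0,1)$, $(c,c)$, $(1,0)$. It is decreasing and Lipschitz, so it is a strict pseudocontraction and satisfies (1.1). The group generated by $g_{1/2}$ and $g_{1/3}$ has no common fixed point. Thus, for an existence theorem, it is not enough to impose (1.1) on generators.

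**Example 1.3** Write $m=\max\{y,z\}$ and let $C=\{(x,y,z):y,z\ge0,\ m\le1-|x|\}$. The four mappings
$$e_1=(x,m,0),\quad e_2=(x,0,m),\quad g_1=(-x,1-|x|-m,0),\quad g_2=(-x,0,1-|x|-m)$$
form a semigroup on $C$. The $e_i$ are nonexpansive. If $u,v\in C$ and $u-v=(a,b,c)$, then
$$\langle g_1u-g_1v,u-v\rangle\le-a^2+|ab|+|bc|\le\tfrac34\|u-v\|^2 .$$
So the Lipschitz mapping $g_1$ is a strict pseudocontraction, and so is $g_2$. All four mappings permute the two points $(\pm1,0,0)$. Nevertheless $F(g_1)=\{(0,\frac12,0)\}$ and $F(g_2)=\{(0,0,\frac12)\}$ are disjoint.

Sahu, Xu and Yao [3] approximated fixed points of one mapping of type (iii), and Ezeora and Shehu [4] treated infinite families. Tianchai [1] added a variational inclusion and a mixed equilibrium problem, with solution sets
$$VI(H,B,M)=\{x:0\in Bx+Mx\},$$
$$\mathrm{MEP}(\Phi,\varphi)=\{x:\Phi(x,y)+\varphi(y)\ge\varphi(x)\ \ \forall y\in H\}.$$

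**Theorem T** ([1, Theorem 3.1]) *Let $\varphi$ be proper, convex and lower semicontinuous on $H$, and let $\Phi$ and $\varphi$ satisfy conditions* (A1)–(A5) *and* (B1) *of* [1]. *Let $M$ be maximal monotone and $B:H\to H$ be $\xi$-cocoercive. For $i\in\mathbb N$, let $T_i:H\to H$ be uniformly continuous and satisfy* (1.1) *with data $\kappa_i,\gamma_{n,i},\tau_{n,i}$. Suppose that*
$$\Omega=\bigcap_iF(T_i)\cap VI(H,B,M)\cap\mathrm{MEP}(\Phi,\varphi)$$
*is nonempty and bounded. Starting from $x_1\in H$ and $C_1=Q_1=H$, define*
$$\begin{cases}
\Phi(u_n,y)+\varphi(y)-\varphi(u_n)+r_n^{-1}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in H,\\
y_{n,i}=(1-\alpha_{n,i}-\beta_{n,i})u_n+\alpha_{n,i}T_i^nu_n+\beta_{n,i}(I+\lambda M)^{-1}(u_n-\lambda Bu_n),\\
C_{n+1}=\{z\in C_n\cap Q_n:\|y_{n,i}-z\|^2\le\|x_n-z\|^2+\gamma_{n,i}\Delta_n^2+\tau_{n,i}\ \ \forall i\},\\
Q_{n+1}=\{z\in C_n\cap Q_n:\langle x_n-z,x_1-x_n\rangle\ge0\},\\
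x_{n+1}=P_{C_{n+1}\cap Q_{n+1}}x_1,
\end{cases}\tag{1.2}$$
*where $\Delta_n=\sup_{z\in\Omega}\|x_n-z\|$. Suppose that $0<\lambda\le2\xi$, $\inf_nr_n>0$, and, for each $i$,*
$$\inf_n\alpha_{n,i}>0,\qquad\inf_n\beta_{n,i}>0,\qquad\sup_n\alpha_{n,i}+\sup_n\beta_{n,i}<1-\kappa_i.$$
*Then $x_n\to P_\Omega x_1$ in norm.*

These results do not say when a common fixed point exists. For nonexpansive mappings there is a classical answer. On compact convex sets, DeMarr [5] treated commuting families, Takahashi [6] left amenable semigroups, and Mitchell [7] left reversible ones. Lim [8] replaced compactness by weak compactness and normal structure.

**Theorem ML** *If $C$ is bounded, every left reversible semigroup of nonexpansive self-mappings of $C$ has a common fixed point.*

Downing and Ray [9] allowed a limited amount of expansion.

**Theorem DR** *If $C$ is bounded and $k<\sqrt2$, every left reversible semigroup of $k$-Lipschitz self-mappings of $C$ has a common fixed point.*

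Through the Lipschitz constant $(1+\kappa)/(1-\kappa)$, this covers semigroups of $\kappa$-SPC mappings when $\kappa<3-2\sqrt2$. For the iterates of a single mapping, $\sqrt2$ has recently been raised to the sharp value $\pi/2$ [10, 11]. Zhou [12] obtained a fixed point for a single uniformly Lipschitzian asymptotically pseudocontractive mapping of a bounded set, under uniform asymptotic regularity. We know of no earlier result for noncommuting families that covers all $\kappa<1$, even for finite groups in $\mathbb R^d$.

The two usual methods are unavailable. In Hilbert space, Theorem ML is proved by taking a Chebyshev or asymptotic center. Example 1.3 shows that strict pseudocontractions can permute a two-point set and still have no common fixed point. Topology alone does not suffice either: Floyd and Richardson [13] constructed an action of the alternating group $A_5$ on a finite-dimensional closed ball with no common fixed point.

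In this paper we extend Mitchell's theorem, on finite-dimensional sets, to semigroups of continuous mappings of type (iii) (Theorem 3.3). When $C$ is bounded, no uniformity over the semigroup is required of $\kappa$, $\gamma_n$ or $\tau_n$. The main new fact is a reflection principle (Lemma 2.9). In a finite group of strict pseudocontractions of a finite-dimensional set, each involution permutes the fixed point sets of the involutions exactly as an orthogonal reflection would. In infinite dimensions we obtain two partial results for bounded $C$ (Corollary 3.5 and Theorem 3.6). The general infinite-dimensional problem is not settled here.

## 2 Preliminaries

The first five lemmas are known. We also use the Brouwer degree and invariance of domain.

**Lemma 2.1** (see [2]) *Let $T:C\to C$ and $A=I-T$. Then $T$ is $\kappa$-SPC if and only if*
$$\langle Ax-Ay,x-y\rangle\ge\tfrac{1-\kappa}2\|Ax-Ay\|^2,\quad\forall x,y\in C.\tag{2.1}$$
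*In that case $\kappa I+(1-\kappa)T$ is nonexpansive, $T$ is $\frac{1+\kappa}{1-\kappa}$-Lipschitz, and $F(T)$ is closed and convex. If $C$ is bounded, $F(T)$ is also nonempty.*

**Lemma 2.2** (Chebyshev center) *For a nonempty bounded set $Y\subset H$, the function $z\mapsto\sup_{y\in Y}\|z-y\|$ has exactly one minimizer on $C$. Consequently, a group of isometries of $C$ with a bounded orbit has a common fixed point.*

**Lemma 2.3** (Smith [14]) *A homeomorphism of $\mathbb R^d$ of prime period has a fixed point.*

**Lemma 2.4** (Feit and Thompson [15]) *Every finite group of odd order is solvable.*

**Lemma 2.5** (Ellis [16]) *Let $G$ be a group of homeomorphisms of a compact metric space $(X,\rho)$ such that $\inf_{g\in G}\rho(gx,gy)>0$ whenever $x\ne y$. Then every element of the closure of $G$ in the product space $X^X$ is a bijection of $X$.*

When $C$ is finite-dimensional, convergence of mappings means uniform convergence on bounded subsets of $C$, unless stated otherwise. Composition of continuous mappings is continuous for this convergence. The next lemma uses the familiar fact that the cluster points of a relatively compact sequence of powers form a group.

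**Lemma 2.6** *Let $C$ be finite-dimensional, and let $T:C\to C$ be continuous, satisfy* (1.1) *and have a bounded orbit. Then, for all large $n$,*
$$\|T^nx-T^ny\|\le\frac2{1-\kappa}\|x-y\|+\sqrt{\frac{\tau_n}{1-\kappa}},\quad\forall x,y\in C.\tag{2.2}$$
*Moreover, there is a nonempty closed convex set $R_T\subset C$ with the following properties.*

(1) *$T$ restricts to a $\kappa$-SPC bijection of $R_T$. The inverse is $\kappa$-SPC and is a limit of positive powers of $T$.*

(2) *If $x=T^ny_n$ for all $n$, where $\{y_n\}\subset C$ is bounded, then $x\in R_T$.*

*Proof* Put $s=\|x-y\|$ and $t=\|T^nx-T^ny\|$. By (1.1), $t^2\le(1+\gamma_n)s^2+\kappa(s+t)^2+\tau_n$. Hence, as in [3],
$$(1-\kappa)t\le\kappa s+\sqrt{(1+(1-\kappa)\gamma_n)s^2+(1-\kappa)\tau_n},$$
which gives (2.2). Since each power is continuous, $\{T^n\}$ is equicontinuous and bounded on bounded sets. It is therefore relatively compact.

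Let $\Gamma$ be the set of limits of sequences $T^{n_k}$ with $n_k\to\infty$. It is a commutative semigroup of $\kappa$-SPC mappings, and $T\Gamma\subset\Gamma$. Given $\alpha=\lim T^{n_k}$ and $\beta=\lim T^{m_k}$, we may arrange that $m_k-n_k\to\infty$. Any cluster point $\gamma$ of $T^{m_k-n_k}$ then satisfies $\gamma\alpha=\beta$. So $\Gamma$ is an abstract group, with some identity element $e$.

Put $R_T=e(C)=F(e)$, which is closed and convex by Lemma 2.1. Every member of $\Gamma$ maps $C$ into $R_T$, and $T$ agrees on $R_T$ with $Te\in\Gamma$. This proves (1). For (2), choose $n_k$ with $y_{n_k}\to y$ and $T^{n_k}\to\gamma$. Then $x=\gamma y\in R_T$. $\square$

Suppose that a bijection $g$ of $C$ and its inverse are both pseudocontractive. Then $\langle gx-gy,x-y\rangle$ is at most $\|x-y\|^2$ and at most $\|gx-gy\|^2$. In terms of $A=I-g$, this reads
$$0\le\langle Ax-Ay,x-y\rangle\le\|Ax-Ay\|^2,\quad\forall x,y\in C.\tag{2.3}$$

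Call $Xx=b+Sx$ a *Killing field* if $S$ is linear and skew-symmetric, and put $\|X\|=\|b\|+\|S\|$. The flow of a Killing field consists of isometries. The following is an elementary estimate of Korn type.

**Lemma 2.7** *Let $a_0,\dots,a_d\in C\subset\mathbb R^d$ be affinely independent, and let $Y\subset C$ be bounded. There are $\delta,c>0$ with the following property. Suppose that $A:C\to\mathbb R^d$ is continuous and satisfies* (2.3), *and that $b_0,\dots,b_d\in C$ satisfy*
$$\|b_i-a_i\|\le\delta,\qquad\varepsilon:=\max_i\|Ab_i\|\le\delta.$$
*Then there is a Killing field $X$, depending only on the $b_i$ and $Ab_i$, such that*
$$\|X\|\le c\varepsilon,\qquad\sup_{x\in Y}\|Ax-Xx\|\le c\varepsilon^2.$$

*Proof* We may assume that $Y$ is the intersection of $C$ with a large ball, so that $Y$ is convex and contains the $b_i$. For small $\delta\le1$, the vectors $v_i=b_i-b_0$ $(1\le i\le d)$ form a basis with a uniformly bounded dual basis. All constants below depend only on $Y$ and the $a_i$.

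Define a linear mapping $L$ by $Lv_i=Ab_i-Ab_0$. Then $\|L\|=O(\varepsilon)$. By (2.3), $|\langle Lv,v\rangle|\le4\varepsilon^2$ for $v=v_i$ and for $v=v_i-v_j$. By polarization, the symmetric part of $L$ is $O(\varepsilon^2)$. Let $S$ be the skew part and put $Xx=Ab_0+S(x-b_0)$. Then $\|X\|=O(\varepsilon)$ and $Ab_i-Xb_i=O(\varepsilon^2)$.

Since $\langle Xx-Xb_i,x-b_i\rangle=0$, (2.3) gives
$$|\langle Ax-Xx,x-b_i\rangle|\le\|Ax-Ab_i\|^2+O(\varepsilon^2),\quad\forall x\in Y.$$
Comparing index $i$ with index $0$ bounds each $\langle Ax-Xx,v_i\rangle$, and therefore
$$\|Ax-Xx\|\le c_1(\|Ax\|^2+\varepsilon^2),\quad\forall x\in Y.\tag{2.4}$$

Thus $t=\|Ax\|$ satisfies $t\le c_2\varepsilon+c_2t^2$ for some $c_2\ge1$. If $\delta<1/(4c_2^2)$, this excludes the value $t=1/(2c_2)$, and $t$ lies below that value at $x=b_0$. By connectedness, $t<1/(2c_2)$ throughout $Y$. Hence $t\le2c_2\varepsilon$, and (2.4) finishes the proof. $\square$

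The proof of the next lemma follows Browder's approximating curve [17].

**Lemma 2.8** *Let $g$ be a strictly pseudocontractive involution of $C\subset H$. Then $F(g)\ne\emptyset$. Let $V_g$ be the closed affine hull of $F(g)$ and put $E_g=P_{V_g}$. Then, with an absolute constant $c_0$,*
$$E_gx\in F(g),\qquad\|x-E_gx\|\le c_0\|x-gx\|,\qquad\forall x\in C.\tag{2.5}$$
*In particular, $F(g)=C\cap V_g$.*

*Proof* Put $w(y)=(y-gy)/2$ and $m(y)=(y+gy)/2$. Inequality (2.3) becomes
$$|\langle w(y)-w(z),m(y)-m(z)\rangle|\le\|w(y)-w(z)\|^2.$$
Replacing $z$ by $gz$ changes the sign of $w(z)$ and leaves $m(z)$ unchanged. Adding the two inequalities gives
$$|\langle w(y),m(y)-m(z)\rangle|\le\|w(y)\|^2+\|w(z)\|^2.\tag{2.6}$$

Fix $x\in C$. By Lemma 2.1, $w$ is a positive multiple of $I-S$ for a nonexpansive $S:C\to C$. So for each $\mu\ge1$ the contraction principle gives $z_\mu\in C$ with $z_\mu+(\mu-1)w(z_\mu)=x$. Put
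$$u_\mu=x-m(z_\mu)=\mu w(z_\mu).$$
Apply (2.6) to $(z_\mu,z_{2\mu})$ and to $(z_{2\mu},z_\mu)$, and multiply by $\mu$ and $2\mu$ respectively. Taking the sum and the difference of the two inner products, we obtain
$$\max\bigl\{\|u_{2\mu}\|^2-\|u_\mu\|^2,\ \|u_{2\mu}-u_\mu\|^2\bigr\}\le\frac3\mu\|u_\mu\|^2+\frac3{4\mu}\|u_{2\mu}\|^2.$$
It follows first that
$$\|u_{2^j}\|^2\le\|w(x)\|^2\prod_{i=0}^\infty\frac{1+3\cdot2^{-i}}{1-3\cdot2^{-i-2}}=:c_0^2\|x-gx\|^2,$$
and then that $\|u_{2^{j+1}}-u_{2^j}\|=O(2^{-j/2})$. Hence $z_{2^j}$ converges to a point $p\in F(g)$ with $\|x-p\|\le c_0\|x-gx\|$.

For $q\in F(g)$, (2.6) gives $|\langle u_\mu,m(z_\mu)-q\rangle|\le\|u_\mu\|^2/\mu$. In the limit, $\langle x-p,p-q\rangle=0$. Thus $p=E_gx$. $\square$

We write $r_g=2E_g-I$ for the orthogonal reflection in $V_g$. The parity argument in the next proof is related in spirit to Milnor's argument against free actions of dihedral groups on spheres [18].

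**Lemma 2.9** (Reflection principle) *Let $g$, $h$ and $k=ghg$ be strictly pseudocontractive involutions of $C$, and let $o\in F(g)\cap F(h)$. Assume that*

(a) *$C$ is finite-dimensional and $o\in\operatorname{ri}C$, or*

(b) *$g$ is differentiable.*

*Then $r_gV_h=V_k$.*

*Proof* We may assume that $o=0$ and that $H$ is the closed span of $C$. Put $V=V_g$, $W=V_h$ and $W'=V_k$. These are linear subspaces, and $g(C\cap W)=C\cap W'$. By the symmetry between $h$ and $k$, it suffices to prove $r_gW\subset W'$.

*Case* (a). The mappings $x\mapsto g(tx)/t$ have a common Lipschitz constant and fix $0$. Along some sequence $t\downarrow0$ they converge to a strictly pseudocontractive involution of all of $H$. From now on $g$ denotes this limit, and $A=I-g$. Then $gW=W'$, $g$ fixes $V$ pointwise, and $\operatorname{dist}(x,V)\le c_0\|Ax\|$ by (2.5). Put $N=V^\perp$.

First, we show that $g$ splits along $V\oplus N$ and that $A$ is injective on $N$. Since $\langle Ax,x-p\rangle\ge0$ for all $p\in V$, we have $Ax\in N$. Then (2.1) gives $A(x+p)=Ax$ for $p\in V$. Thus
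$$gN=N,\qquad g(p+u)=p+gu\quad(p\in V,\ u\in N).\tag{2.7}$$
By (2.1) and the distance estimate, there are $c,\ell>0$ with
$$\langle Ax,x\rangle\ge c\|x\|^2,\qquad\|Ax\|\le\ell\|x\|,\qquad\forall x\in N.\tag{2.8}$$
By Brouwer's theorem, $A(N)=N$. Suppose that $x,y\in N$ and $Ax=Ay$. Applying (2.3) to $(z,x)$ and $(z,y)$ gives
$$|\langle Az-Ax,x-y\rangle|\le\|Az-Ax\|^2,\quad\forall z\in H.$$
Choosing $z$ with $Az=Ax+\frac12(x-y)$, we obtain $x=y$.

Next, we factor out an arbitrary subspace $Z\subset N$. Let $\pi$ be the orthogonal projection onto $N\ominus Z$, and let $\Sigma=\{x\in N:Ax\perp Z\}$. We claim that $\pi$ maps $\Sigma$ homeomorphically onto $N\ominus Z$.

- Given $\xi\in N\ominus Z$, (2.8) shows that $\langle A(\xi+q),q\rangle>0$ for $q\in Z$ of large norm. So $q\mapsto P_ZA(\xi+q)$ has a zero, and $\pi|_\Sigma$ is onto.
- If $x,y\in\Sigma$ and $x-y\in Z$, then $\langle Ax-Ay,x-y\rangle=0$. By (2.1), $Ax=Ay$, so $x=y$.
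- For $x\in\Sigma$ we have $c\|x\|^2\le\langle Ax,\pi x\rangle\le\ell\|x\|\|\pi x\|$. So the inverse $\sigma$ of $\pi|_\Sigma$ is locally bounded. Its graph is closed, so it is continuous.

Since $Agx=-Ax$, the set $\Sigma$ is invariant under $g$. Therefore $\bar g=\pi g\sigma$ is a continuous involution of $N\ominus Z$ with $\bar g0=0$. We have $\bar A:=I-\bar g=A\sigma$, so $\bar A$ is injective. Also
$$\langle\bar A\xi-\bar A\eta,\xi-\eta\rangle=\langle A\sigma\xi-A\sigma\eta,\sigma\xi-\sigma\eta\rangle\ge0,$$
so $\bar g$ is pseudocontractive.

Next, we show that
$$X,X'\subset N\text{ subspaces and }gX=X'\quad\Longrightarrow\quad X=X'.\tag{2.9}$$
Take $Z=X\cap X'$, $Y=X\ominus Z$ and $Y'=X'\ominus Z$. Then $Y\cap Y'=\{0\}$, and $\bar g$ is a homeomorphism of $Y$ onto $Y'$. Suppose that their common dimension is positive, and consider
$$\Psi_\lambda:Y\to Y',\qquad\Psi_\lambda(\xi)=\bar g\xi+\lambda\bar g(-\lambda\xi),\qquad0\le\lambda\le1.$$
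The homeomorphism $\Psi_0$ has degree $\pm1$ on the unit ball, with respect to $0$. The mapping $\Psi_1$ is even, so its degree, if defined, is even. Indeed, for a smooth even approximation, the preimages of a regular value other than the image of $0$ occur in pairs. Hence $\Psi_\lambda(\xi)=0$ for some $\lambda\in(0,1]$ and some unit vector $\xi\in Y$.

Put $\eta=\bar g(-\lambda\xi)\in Y'$. Then $\eta\ne\xi$, and
$$\bar g\xi=-\lambda\eta,\qquad\bar g\eta=-\lambda\xi.$$
Pseudocontractivity at the points $\bar g\xi,\bar g\eta$ gives $\lambda\|\xi-\eta\|^2\le\lambda^2\|\xi-\eta\|^2$, so $\lambda=1$. But then $\bar A\xi=\xi+\eta=\bar A\eta$, contrary to injectivity. This proves (2.9).

Finally, (2.7) and (2.9) give $W\cap N=W'\cap N$. Take this subspace as $Z$, so that $r_gZ=Z\subset W'$. Let $x\in W\ominus Z$, and write $x=p+u$ with $p\in V$ and $u\in N\ominus Z$. The points $\pm p+\sigma(\pm u)$ lie in $W$. Applying $g$ and removing the components in $Z$, we find
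$$p+\bar gu\in W',\qquad-p+\bar g(-u)\in W'.$$
Their sum lies in $W'\cap(N\ominus Z)=\{0\}$, so $\bar g(-u)=-\bar gu$. Hence
$$\bar A(-u)=\bar gu-u=\bar A(\bar gu),$$
and injectivity gives $\bar gu=-u$. Thus $r_gx=p-u\in W'$.

*Case* (b). Let $L$ be the derivative of $g$ at $0$, and let $\mathcal K$ be the closed convex cone generated by $C$. Every $u\in\mathcal K$ has the form $\lim x_n/t_n$ with $x_n\in C$ and $t_n\downarrow0$. Since $g$ is Lipschitz, $gx_n/t_n\to Lu$ for every such sequence. It follows that $L\mathcal K\subset\mathcal K$. As $\mathcal K-\mathcal K$ is dense, we also get $L^2=I$ and $\langle Lv,v\rangle\le\|v\|^2$ on $H$.

Thus $P=(I-L)/2$ is a monotone idempotent. For $a\in\operatorname{ran}P$ and $b\in\ker P$ we have $\langle a,a+tb\rangle\ge0$ for all real $t$, so $P$ is an orthogonal projection. Clearly $V\subset\ker P$. Conversely, (2.5) gives $\operatorname{dist}(v,V)\le c_0\|v-Lv\|$ for $v\in\mathcal K$. Taking $v=u+Lu$ with $u\in\mathcal K$ shows that $\ker P=\operatorname{ran}(I+L)\subset V$.

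Hence $L=r_g$. Since $gF(h)=F(k)$, differentiation at $0$ gives $LW\subset W'$. $\square$

## 3 Main results

**Theorem 3.1** *Let $C$ be finite-dimensional, and let $G$ be a group of continuous pseudocontractions of $C$ with a bounded orbit. Then the isometries in $G$ form a subgroup $G_0$ of finite index.*

*Proof* We may assume that $C\subset\mathbb R^d$ contains affinely independent points $a_0,\dots,a_d$, where $d\ge1$.

First, we show that
$$0<\inf_{g\in G}\|gx-gy\|\le\sup_{g\in G}\|gx-gy\|<\infty\qquad(x\ne y).\tag{3.1}$$
Put $v_g=gx-gy\ne0$. Since $hg^{-1}$ is pseudocontractive, $\langle v_h,v_g\rangle\le\|v_g\|^2$. So if the angle between $v_g$ and $v_h$ is at most $\pi/3$, their lengths differ by a factor of at most $2$. Finitely many sets of angular diameter at most $\pi/3$ cover the unit sphere, and (3.1) follows. In particular, all orbits are bounded.

Next, suppose that the index is infinite, and choose $g_n$ with the cosets $G_0g_n$ distinct. The closure $Y$ of $G\{a_0,\dots,a_d\}$ is compact and invariant. Let $\gamma$ be a cluster point of $\{g_n|_Y\}$ in $Y^Y$. By (3.1) and Lemma 2.5, there are $y_i\in Y$ with $\gamma y_i=a_i$. After passing to a subsequence, $g_ny_i\to a_i$ for every $i$.

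The mapping $h_n=g_{n+1}g_n^{-1}$ is not an isometry, and it sends $g_ny_i$ to $g_{n+1}y_i$. Lemma 2.7, with $b_i=g_ny_i$, shows that $h_n\to I$.

We now adapt the argument behind Cartan's closed subgroup theorem. Let $\overline G$ be the closure of $G$ among the continuous self-mappings of $C$. It is closed under composition, and $I-f$ satisfies (2.3) for every $f\in\overline G$. Let $\mathcal I$ consist of the isometries $\phi$ of $\mathbb R^d$ such that $\phi|_C$ and $\phi^{-1}|_C$ both belong to $\overline G$. This is a closed group of isometries.

Write $|f|=\max_i\|fa_i-a_i\|$. The function $\phi\mapsto|\phi h_n|$ has compact sublevel sets on $\mathcal I$, so it has a minimizer $\phi_n$. Put
$$f_n=\phi_nh_n,\qquad\varepsilon_n=|f_n|.$$
Then $f_n^{\pm1}\in\overline G$ and $\varepsilon_n\le|h_n|\to0$. Moreover $\varepsilon_n>0$, since otherwise Lemma 2.7 would give $f_n=I$, making $h_n$ an isometry.

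By Lemma 2.7, along a subsequence there is a Killing field $X$ such that
$$f_n=I-\varepsilon_nX+o(\varepsilon_n)\tag{3.2}$$
uniformly on bounded subsets of $C$. The same lemma, applied to $f_n^{-1}$ at the points $f_na_i$, gives $f_n^{-1}=I+O(\varepsilon_n)$. Together with (3.2), this yields $f_n^{-1}=I+\varepsilon_nX+o(\varepsilon_n)$.

Let $\psi_t$ be the flow of $X$, so that $f_n^{\pm1}=\psi_{\mp\varepsilon_n}+o(\varepsilon_n)$ on bounded sets. Each $\psi_t$ is an isometry. So, while the iterates remain in a fixed bounded set, each step increases their distance from the flow by at most $o(\varepsilon_n)$. By induction on the number of steps,
$$f_n^{\pm\lfloor t/\varepsilon_n\rfloor}\to\psi_{\mp t}|_C\qquad(t>0).$$
Thus $\psi_t\in\mathcal I$ for all real $t$. But (3.2) gives $|\psi_{\varepsilon_n}\phi_nh_n|=o(\varepsilon_n)$, which contradicts the choice of $\phi_n$. $\square$

**Theorem 3.2** *Let $C$ be finite-dimensional, bounded or not. Then every finite group $G$ of strict pseudocontractions of $C$ has a common fixed point.*

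*Proof* If $N$ is a normal subgroup of $G$, then $F(N)$ is closed, convex and invariant under $G$.

First, we show by induction on the order that a solvable $G$ fixes a point of $\operatorname{ri}C$. For nontrivial $G$, choose a normal subgroup $N$ of prime index $q$. By induction, $F(N)$ meets $\operatorname{ri}C$, and therefore $\operatorname{ri}F(N)\subset\operatorname{ri}C$. An element $g\notin N$ acts on $F(N)$ as a homeomorphism with $g^q=I$. By invariance of domain it preserves $\operatorname{ri}F(N)$, which is homeomorphic to a Euclidean space. By Lemma 2.3, $g$ has a fixed point there, and this point is fixed by $G$.

Next, suppose that $G$ is generated by the set $J$ of its involutions. Any $g,h\in J$ generate a solvable group, so they have a common fixed point in $\operatorname{ri}C$. By Lemma 2.9, $r_gV_h=V_{ghg}$. Hence every $r_g$ with $g\in J$ preserves the function
$$Q(x)=\sum_{h\in J}\operatorname{dist}(x,V_h)^2$$
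on the affine hull of $C$. This nonnegative quadratic function has a minimizer $x^*$, and the difference of any two minimizers is parallel to every $V_h$. So $r_gx^*-x^*$ is both parallel and orthogonal to $V_g$. Therefore $x^*\in V_g$ for all $g\in J$.

Put $p=P_Cx^*$. By (2.5), $E_gp\in F(g)\subset C$. Since $\|E_gp-x^*\|\le\|p-x^*\|$, we have $E_gp=p$. Thus $p\in F(G)$.

Finally, we treat all $G$ by induction on the order. Suppose that $G$ has a normal subgroup $N$ other than $\{I\}$ and $G$. Then $F(N)\ne\emptyset$, and $G$ acts on $F(N)$ through a smaller group, so the induction hypothesis applies. If $G$ has odd order, it is solvable by Lemma 2.4. If $G$ is simple of even order, its involutions generate a nontrivial normal subgroup, which must be $G$. These last two cases were settled above. $\square$

We can now prove the existence theorem.

**Theorem 3.3** *Let $C$ be finite-dimensional, and let $\mathcal S$ be a left reversible semigroup of continuous self-mappings of $C$. Suppose that each $T\in\mathcal S$ is asymptotically $\kappa_T$-SPC in the intermediate sense, with its own constant $\kappa_T<1$ and its own sequences in* (1.1). *Assume that either*

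(C1) *$C$ is bounded, or*

(C2) *$\sup_{T\in\mathcal S}\kappa_T<1$ and $\mathcal S$ has a bounded orbit.*

*Then $F(\mathcal S)\ne\emptyset$.*

*Proof* Let $X$ be the closure of a bounded orbit. It is compact and invariant, so Lemma 2.6 applies to every member of $\mathcal S$. Define the closed convex set
$$D=\bigcap_{T\in\mathcal S}R_T.$$

First, we show that $D\ne\emptyset$, using a compactness argument in the manner of [7]. By left reversibility, the compact sets $T(X)$ are directed downward, so $K=\bigcap_TT(X)$ is nonempty. For fixed $U\in\mathcal S$, the sets $UT(X)$ are cofinal among them. A continuous mapping commutes with directed intersections of compact sets, so
$$U(K)=\bigcap_TUT(X)=K.\tag{3.3}$$
Lemma 2.6(2) now gives $K\subset D$.

Next, we show that $D$ is invariant. Let $x\in D$ and $U,T\in\mathcal S$. For each $n$, choose $U',T'\in\mathcal S$ with $UU'=T^nT'$. Since $x\in R_{U'}$, there is $y\in R_{U'}$ with $U'y=x$. Then
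$$Ux=T^n(T'y).$$
By Lemma 2.6(2), we have $Ux\in R_T$ provided that $T'y$ can be bounded independently of $n$. This is immediate under (C1).

Under (C2), put $\ell=2/(1-\sup_T\kappa_T)$. Before choosing $y$, replace $(U',T')$ by $(U'T'^{\,j-1},T'^{\,j})$ with $j$ large. By (2.2), we may then assume that
$$\|T'u-T'v\|\le\ell\|u-v\|+1,\quad\forall u,v\in C.$$
Fix $z\in K$. By (3.3), $z=U'z'$ for some $z'\in K$. Lemmas 2.1 and 2.6(1) give $\|y-z'\|\le\ell\|x-z\|$. Hence
$$\|T'y-T'z'\|\le\ell^2\|x-z\|+1.$$
Since $T'z'\in K$, this is the required bound. Thus $U(D)\subset D$.

Next, we pass to a group. By Lemma 2.6(1), each $T\in\mathcal S$ is a strict pseudocontraction on $D$. Its inverse on $R_T$ is a limit of powers of $T$, so this inverse also preserves $D$. Hence $T|_D$ is a homeomorphism of $D$. Working with restrictions to $D$, put
$$G=\{UT^{-1}:U,T\in\mathcal S\}.$$
A relation $TT'=UU'$ gives $T^{-1}U=T'U'^{-1}$. So $G$ is a group, namely the group generated by $\mathcal S|_D$. Each $UT^{-1}$ is a limit of mappings $UT^n\in\mathcal S|_D$, and is therefore pseudocontractive. By (3.3), $G$ has a bounded orbit.

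Finally, Theorem 3.1 shows that the isometries in $G$ form a subgroup of finite index. The intersection $N$ of its conjugates is a normal subgroup of finite index. By Lemma 2.2, $F(N)$ is a nonempty closed convex subset of $D$, and $G$ acts on it through a finite group $\Lambda$.

The image of $\mathcal S$ is a subsemigroup that generates $\Lambda$. Since $\Lambda$ is finite, this image is all of $\Lambda$. So every element of $\Lambda$ is a strict pseudocontraction, and Theorem 3.2 provides a point fixed by $\Lambda$. That point belongs to $F(\mathcal S)$. $\square$

**Remark 3.4**

1. In contrast with Theorem DR, no smallness of $\kappa$ is needed, and the members of $\mathcal S$ need not be Lipschitz.
2. Left reversibility cannot be omitted (Example 1.3), and (1.1) cannot be required of generators alone (Example 1.2).
3. The index in Theorem 3.1 can be arbitrarily large, already in the plane (Example 1.1).
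4. The last step of the proof also shows that a group of strict pseudocontractions of a finite-dimensional $C$ has a common fixed point if and only if it has a bounded orbit. Here no common bound on the constants $\kappa$ is needed.

We now let $H$ have any dimension.

**Corollary 3.5** *Let $C\subset H$ be bounded. Let $\mathcal S$ be a left reversible semigroup of continuous self-mappings of $C$, each asymptotically $\kappa_T$-SPC in the intermediate sense. If some $T_0\in\mathcal S$ has its range in a finite-dimensional subspace, then $F(\mathcal S)\ne\emptyset$.*

*Proof* The semigroup $T_0\mathcal S$ maps $C$ into the compact finite-dimensional set $C_0=\overline{\operatorname{co}}\,T_0(C)$. It is left reversible: given $T,U\in T_0\mathcal S$, apply left reversibility of $\mathcal S$ to $TT_0$ and $UT_0$. By Theorem 3.3, $T_0\mathcal S$ fixes some $p\in C_0$.

For $T\in\mathcal S$, choose $T',U'\in\mathcal S$ with $TT_0T'=T_0U'$. Then $Tp=TT_0T'p=T_0U'p=p$. $\square$

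**Theorem 3.6** *Let $C\subset H$ be bounded, and let $G$ be a group of differentiable strict pseudocontractions of $C$. Suppose that there is a chain*
$$\{I\}=N_0\trianglelefteq N_1\trianglelefteq\dots\trianglelefteq N_m=G$$
*in which every factor is abelian or generated by involutions. Then $F(G)\ne\emptyset$. In particular, this holds if $G$ is finite, virtually solvable, or a Coxeter group.*

*Proof* The group $N_{j+1}$ acts on $F(N_j)$ through a quotient of $N_{j+1}/N_j$, again by differentiable strict pseudocontractions. So it suffices to treat one factor. For an abelian group, Lemma 2.1 and induction show that finitely many members have a common fixed point, and weak compactness does the rest.

Suppose that $G$ is generated by the set $J$ of its involutions. For $g,h\in J$, the nonempty closed convex set $F(gh)$ is invariant under $g$. It therefore contains a fixed point of $g$, which is also fixed by $h$. Lemma 2.9(b) gives $r_gV_h=V_{ghg}$, that is,
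$$r_gE_hr_g=E_{ghg}.\tag{3.4}$$

By (2.5), $C$ is invariant under every $E_h$ with $h\in J$. Zorn's lemma and weak compactness give a minimal nonempty closed convex set $Y\subset C$ with this invariance. Fix $g\in J$. By (3.4), $r_gY$ is also invariant under every $E_h$.

Let $c$ be the element of least norm in the weakly compact convex set $r_gY-Y$. If $y\in Y$ and $y+c\in r_gY$, then $E_h(y+c)-E_hy$ belongs to $r_gY-Y$ and has norm at most $\|c\|$. Hence
$$E_h(y+c)=E_hy+c.$$
So the nonempty closed convex set $\{y\in Y:y+c\in r_gY\}$ is invariant, and minimality gives $Y+c\subset r_gY$. Taking $h=g$ shows that $c$ is parallel to $V_g$. Applying $r_g$ to the inclusion, we get $r_gY+c\subset Y$, and so $Y+2c\subset Y$. Since $Y$ is bounded, $c=0$ and $r_gY=Y$.

By Lemma 2.2, the reflections $r_g$ have a common fixed point in $Y$. It lies in $C\cap V_g=F(g)$ for every $g\in J$.

For the last assertion, Coxeter groups are generated by involutions, and by Lemma 2.4 every finite simple group is abelian or generated by involutions. $\square$

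## 4 Applications

We return to the problem of [1]. For left reversible semigroups in finite dimensions, the hypothesis on $\Omega$ follows from an invariance condition.

**Theorem 4.1** *Let $H$ be finite-dimensional, and assume all the hypotheses of Theorem* T *except those on $\Omega$. Suppose that $\{T_i:i\in\mathbb N\}$ is a left reversible semigroup, and that*
$$Z=VI(H,B,M)\cap\mathrm{MEP}(\Phi,\varphi)$$
*is nonempty, bounded and invariant under every $T_i$. Then $\Omega$ is nonempty and bounded, and the sequence* (1.2) *converges to $P_\Omega x_1$.*

*Proof* The set $Z$ is closed and convex [1, Lemmas 2.3 and 2.4]. Theorem 3.3, applied to the restrictions of the $T_i$ to $Z$, gives $\Omega\ne\emptyset$. Since $\Omega\subset Z$ is bounded, Theorem T applies. $\square$

**Theorem 4.2** *Let $H$ be finite-dimensional, and let $\zeta:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with a nonempty bounded set of minimizers. Let $\mathcal S$ be a left reversible semigroup of continuous self-mappings of $H$, each asymptotically $\kappa_T$-SPC in the intermediate sense. If $\zeta(Tx)\le\zeta(x)$ for all $T\in\mathcal S$ and $x\in H$, then some minimizer of $\zeta$ is a common fixed point of $\mathcal S$.*

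*Proof* The set of minimizers is compact, convex and invariant under $\mathcal S$. Apply Theorem 3.3 to it. $\square$
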